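# Preservation and diffusion of actions in social networks: a linear comparison approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Chowdhury, Morărescu, Martin and Srikant on their model of continuous opinions and discrete actions. The theorem concerns any fixed finite graph, with initial opinions in $(0,1)\setminus\{1/2\}$. It says that a robust polarized cluster keeps its action, and that this action spreads through successive layers in which every agent has a strict majority of its neighbors in the previous layer. Both facts follow from one linear inequality for $1/(1-p)$, where $p$ is the opinion of an agent. The same inequality bounds the diffusion time. An example with six agents shows that the limit of the opinions in the original statement has to be read as an upper limit.

**Index Terms:** opinion dynamics, multi-agent systems, quantized communication, comparison inequalities.

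## I. Introduction

A basic question about a social network is whether a choice shared by a group will survive and spread. Multi-agent models approach it in two ways. In discrete models the state of an agent is the choice itself, and cohesive groups govern contagion [1]. In continuous models, such as the bounded confidence model [2], agents exchange real-valued opinions.

Martins [3] combined the two under the name of continuous opinions and discrete actions (CODA): opinions are real numbers, but neighbors see only the resulting binary choices. Chowdhury, Morărescu, Martin and Srikant [4] gave this idea a consensus form, in which an opinion $p$ moves toward the average observed action with gain $p(1-p)$. Their main theorem [4, Proposition 10], which contains [4, Proposition 7], establishes the preservation and diffusion of actions on arbitrary fixed graphs.

The difficulty is that the gain depends on the state and vanishes at both ends of $[0,1]$. The proof in [4] starts from a three-case description of one step (Lemma 3 there). From this it derives a characterization of limit opinions (Proposition 4) and a one-step preservation rule (Lemma 5). It then combines both with monotone convergence in an argument by contradiction (Lemma 9). We know of no other proof of the diffusion theorem for this model.

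Two later works are close to ours. Couthures et al. [5] use the same three-case analysis to prove preservation in a variant with an external signal. Munif et al. [6] prove preservation and diffusion for a different model with *constant* gain, where adoption follows by summing a geometric series. That argument does not apply directly to the gain $p(1-p)$. Our observation is that, after a change of variable, the nonlinear update is bounded above on the whole state space by a linear update with constant coefficients.

The contributions are the following.

- **We reduce the theorem to one inequality** (Lemma 1). Two choices of its parameter give preservation and diffusion (Propositions 4 and 5). No case analysis of the update, characterization of equilibria or argument by contradiction is needed.
- **We bound the diffusion time.** With $n$ agents, $d$ layers and initial opinions at most $1-\epsilon$, action $0$ advances by one layer in every $\lceil 10\ln(4nd/\epsilon)\rceil$ steps.
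- **We clarify the last assertion of the theorem.** It is written in [4] as $\lim_k p_i(k)\le 1/2$. We prove the bound for the upper limit, hence for the limit whenever it exists, and we show that the limit can fail to exist.

Section II recalls the model. Section III contains the proofs for general graphs. Section IV treats the complete graph and a tree on which opinions do not converge.

## II. Problem formulation and preliminaries

### A. Model description

Let $\mathcal V=\{1,\dots,n\}$, $n\ge2$, be the vertex set of a fixed graph without loops, directed or undirected. Write $N_i$ for the set of agents observed by $i$, and $n_i=|N_i|$. At time $k\in\mathbb N$, agent $i$ has an opinion $p_i(k)$ and an action $q_i(k)\in\{0,1\}$. The action is $0$ when $p_i(k)<1/2$ and $1$ when $p_i(k)>1/2$. Any rule may be used at $p_i(k)=1/2$, in particular that of [4].

As in [4], we assume throughout that $p_i(0)\in(0,1)\setminus\{1/2\}$ for all $i$. The opinions evolve by

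$$
p_i(k+1)=p_i(k)+p_i(k)\big(1-p_i(k)\big)\big(r_i(k)-p_i(k)\big),
\qquad r_i(k)=\frac1{n_i}\sum_{j\in N_i}q_j(k). \tag{1}
$$

An agent with $n_i=0$ keeps its opinion, which we express by setting $r_i(k)=p_i(k)$.

The new opinion is a convex combination of $p_i(k)$, with weight at least $3/4$, and of $r_i(k)\in[0,1]$. Opinions therefore stay in $(0,1)$, and we may define

$$
z_i(k)=\frac1{1-p_i(k)}.
$$

The condition $p_i(k)<1/2$ becomes $z_i(k)<2$.

*Remark 1.* Replacing $(p,q,r)$ by $(1-p,1-q,1-r)$ changes nothing in the model except the tie rule, which is arbitrary. Every result below therefore has a mirror image with the two actions exchanged.

### B. Related models

The variable $z$ is one plus the odds $p/(1-p)$, in which the Bayesian rule of [3] is linear. Taking reciprocals is also the classical way to linearize the Beverton–Holt population model [7], and comparison of nonlinear maps with linear fractional ones is the basis of Cull's enveloping method [8]. Lemma 1 is a comparison of this kind for $1-p$. No result from these works is used.

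## III. Analysis of the CODA model

The proof of the main theorem consists of Lemma 1 and Propositions 4 and 5. Propositions 2 and 6 are further consequences of the lemma and play no part in that proof.

### A. A linear bound and the equilibria

**Lemma 1.** *If $r_i(k)\le c\le1$, then*

$$
z_i(k+1)\le\lambda\, z_i(k)+c,\qquad\text{where }\lambda=1-c+c^2. \tag{2}
$$

*Consequently, if $0<c<1$ and $r_i(k)\le c$ for all $k\ge T$, then $0<\lambda<1$ and*

$$
z_i(T+t)\le\frac1{1-c}+\lambda^t z_i(T)\qquad\text{for all }t\in\mathbb N. \tag{3}
$$

*Proof.* Write $p,r,z$ for the values at time $k$. By (1),

$$
1-p_i(k+1)=(1-p)\big(1+p(p-r)\big)\ge(1-p)\big(1+p(p-c)\big)>0.
$$

Moreover,

$$
\big(1+p(p-c)\big)\big(1-c(p-c)\big)=1+(p-c)^2(1-pc)\ge1 .
$$

Using these two lines and then $zp=z-1$, we get

$$
z_i(k+1)\le\frac{z}{1+p(p-c)}\le z\big(1-c(p-c)\big)=\lambda z+c .
$$

Iterating gives (3), since $c/(1-\lambda)=1/(1-c)$. ∎

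The description of the equilibria in [4, Proposition 4] follows quickly.

**Proposition 2.** *Let $n_i\ge1$. If $r_i(k)=\rho$ for all large $k$, then $p_i(k)\to\rho$. Conversely, if $p_i(k)\to\rho\in(0,1)$, then $r_i(k)=\rho$ for all large $k$. In both cases $\rho\in\{0,1/n_i,\dots,1\}$.*

*Proof.* Suppose that $r_i(k)=\rho$ eventually. Letting $c\downarrow\rho$ in the bound $\limsup_k z_i(k)\le 1/(1-c)$ from (3) gives $\limsup_k p_i(k)\le\rho$. For $\rho=1$ this is trivial. By Remark 1, also $\liminf_k p_i(k)\ge\rho$.

For the converse we argue as in [4]. The quantity

$$
r_i(k)=p_i(k)+\frac{p_i(k+1)-p_i(k)}{p_i(k)(1-p_i(k))}
$$

tends to $\rho$ and takes finitely many values, so it equals $\rho$ eventually. ∎

### B. Preservation of actions

**Definition 3** ([4]). A set $A\subseteq\mathcal V$ is a *robust polarized cluster* if its members share the same initial action and $|N_i\cap A|\ge|N_i\setminus A|$ for each $i\in A$.

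Preservation is the case $c=1/2$ of the lemma.

**Proposition 4.** *Let $A$ be a robust polarized cluster with initial action $0$. Then $p_i(k)<1/2$, and hence $q_i(k)=0$, for all $i\in A$ and $k\in\mathbb N$.*

*Proof.* Suppose that $z_j(k)<2$ for all $j\in A$, as is the case for $k=0$. Then every $i\in A$ has $r_i(k)\le1/2$, and (2) gives

$$
z_i(k+1)\le\tfrac34z_i(k)+\tfrac12<2 .
$$

The claim follows by induction on $k$. ∎

### C. Change and diffusion of actions

Diffusion is the case $c<1/2$. The next statement is the main theorem of [4]. The induction over the layers is the one used there.

**Proposition 5** (main theorem). *Let $A_1,\dots,A_d\subseteq\mathcal V$ satisfy the following conditions:*

- *$A_1$ is a robust polarized cluster with initial action $0$;*
- *$|N_i\cap A_h|>|N_i\setminus A_h|$ whenever $1\le h<d$ and $i\in A_{h+1}$.*

*Then there are times $T_1=0,T_2,\dots,T_d\in\mathbb N$ such that, for each $h$,*

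$$
p_i(k)<\tfrac12\quad\text{and}\quad q_i(k)=0\qquad\text{for all }i\in A_h,\ k\ge T_h .
$$

*In particular, every $i\in A_1\cup\dots\cup A_d$ satisfies $\limsup_k p_i(k)\le1/2$, so that $\lim_k p_i(k)\le 1/2$ whenever this limit exists.*

*Proof.* Proposition 4 covers $h=1$. Suppose that $T_h$ has been found, and let $i\in A_{h+1}$. Choose $c$ with

$$
\frac{|N_i\setminus A_h|}{n_i}<c<\frac12 .
$$

From time $T_h$ on, all agents of $A_h$ have action $0$, so $r_i(k)\le c$. Since $1/(1-c)<2$, inequality (3) gives $z_i(k)<2$ for all large $k$. The set $A_{h+1}$ is finite, so one time $T_{h+1}$ serves all its members. ∎

This completes the proof of the theorem. A third choice of the parameter, $c=1$, limits how extreme an agent can become before the action reaches it. This makes the times explicit.

**Proposition 6.** *Under the assumptions of Proposition 5, let $\epsilon\in(0,1)$ be such that $p_i(0)\le1-\epsilon$ for all $i$. Then one can take*

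$$
T_h=(h-1)\tau,\qquad \tau=\big\lceil10\ln(4nd/\epsilon)\big\rceil .
$$

*Proof.* For $c=1$, inequality (2) reads $z_i(k+1)\le z_i(k)+1$. Since $xe^{-x/10}\le10/e<4$ for $x\ge0$, every agent satisfies

$$
z_i(T_h)\le\frac1\epsilon+(d-1)\tau\le\frac{d\tau}\epsilon\le\frac{4d}\epsilon\,e^{\tau/10}.
$$

Assume that $T_h$ is valid for $A_h$, which is true for $h=1$, and let $i\in A_{h+1}$. Then $2|N_i\setminus A_h|\le n_i-1$, so $r_i(k)\le c:=\frac12-\frac1{2n}$ for $k\ge T_h$. As $c\in[\frac14,\frac12)$, we have $\lambda\le\frac{13}{16}<e^{-1/5}$. For $t\ge\tau$, inequality (3) yields

$$
z_i(T_h+t)\le2-\frac2{n+1}+\frac{4d}\epsilon\,e^{-\tau/10}\le2-\frac2{n+1}+\frac1n<2 .
$$

Hence $T_h+\tau$ is valid for $A_{h+1}$. ∎

*Remark 2.* In the constant-gain model of [6], adoption times are bounded independently of the initial state. Here the logarithmic dependence on $\epsilon$ cannot be removed. By (1), the quantity $1-p_i$ at most doubles in one step, so an agent starting at $1-\epsilon$ needs at least $\log_2\frac1{2\epsilon}$ steps to take action $0$.

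## IV. Two particular network topologies

### A. Complete graph

The deduction of [4, Proposition 11] now comes with a time bound.

**Proposition 7.** *On the complete graph, suppose that more than half of the agents start with action $0$, and that $p_i(0)\le1-\epsilon$ for all $i$, with $\epsilon\in(0,1)$. Then all actions equal $0$ from time $\lceil10\ln(8n/\epsilon)\rceil$ on, and all opinions tend to $0$.*

*Proof.* Let $A_1$ be the set of agents with initial action $0$, and let $A_2$ be its complement. The hypotheses of Proposition 5 amount to $|A_1|-1\ge|A_2|$ and $|A_1|>|A_2|-1$, and both hold. Apply Proposition 6 with $d=2$, then Proposition 2 with $\rho=0$. ∎

### B. A tree without convergence

We finally show that the upper limit in Proposition 5 cannot be replaced by a limit, even for $d=1$ and a connected undirected graph. The construction attaches two clusters to a period-two orbit of the kind found in [4, Proposition 13] and [6, Example 1].

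**Proposition 8.** *Consider the undirected tree formed by the path $1,2,3,4,5$ and the edge $\{3,6\}$. There are initial opinions in $(0,1)\setminus\{1/2\}$ for which $\{1,2\}$ is a robust polarized cluster with action $0$ and $p_2(k)$ does not converge.*

*Proof.* Start agents $1,2$ at $1/4$ and agents $4,5$ at $3/4$. Both pairs are robust polarized clusters, so they keep the actions $0$ and $1$ respectively, by Proposition 4 and Remark 1. At all times, therefore,

$$
r_2=\frac{q_3}2,\qquad r_3=\frac{1+q_6}3,\qquad r_6=q_3 .
$$

Put $\delta_3=1/6$ and $\delta_6=1/2$. For $j\in\{3,6\}$, the intermediate value theorem gives $\sigma_j\in(0,1/2)$ with

$$
2\sigma_j=\big(\tfrac14-\sigma_j^2\big)(\sigma_j+\delta_j).
$$

Set $p_3(0)=\frac12+\sigma_3$ and $p_6(0)=\frac12-\sigma_6$. Whenever agents $3$ and $6$ have opposite actions and $p_j(k)=\frac12\pm\sigma_j$, we have $r_j(k)=\frac12\mp\delta_j$, and (1) gives $p_j(k+1)=\frac12\mp\sigma_j$. These two agents thus swap actions at every step, and $r_2(k)$ alternates between $1/2$ and $0$.

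By Proposition 2, $p_2(k)$ has no limit in $(0,1)$. It cannot tend to $1$, because it stays below $1/2$. If it tended to $0$, the identity

$$
\frac{p_2(k+1)}{p_2(k)}=1+\big(1-p_2(k)\big)\big(r_2(k)-p_2(k)\big)
$$

would give $p_2(k+2)/p_2(k)\to3/2$. This is impossible for a positive sequence tending to $0$. ∎

## V. Conclusions

In the variable $1/(1-p)$, the CODA update of [4] lies below a linear recursion determined by any upper bound $c\le 1$ on the average observed action. The choice $c=1/2$ proves that robust polarized clusters keep their action, and $c<1/2$ proves that the action spreads along strict majorities. Adding the choice $c=1$ bounds the time this takes. The opinions behind these permanent actions need not converge.
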